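# A sharp capacity–radius law for adiabatic recall in Hebbian associative memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum annealing recalls a memory from a Hopfield network by applying the probe as a local field and lowering a transverse field. Its adiabatic running time is set by the spectral gap. We bound this gap for $p$ random memories stored in $N$ qubits by the Hebbian rule, with a weak fixed probe field and $p/N$ below a small constant. Suppose each probe bit is wrong independently with probability $f$, where $1-2f\ge \log N/\sqrt N$. We prove that there is a sharp threshold at

$$p=\Lambda(1-2f)^2N,\qquad \Lambda=\frac{55\sqrt{33}-39}{64}\approx4.327 .$$

Below it, the gap is at least of order $(1-2f)^2$ down to any fixed positive transverse field. A linear number of memories can therefore be recalled in polynomial time, up to a small fraction of wrong bits. If also $p\le N/\log^{10}N$, the bound holds on the whole annealing path and recall is exact. Above the threshold the gap falls below $\exp(-cN^{1/3}p^{2/3})$. Approximate recall with a constant gap also holds at small linear load for all probes within Hamming distance $N/7$ of a given memory.

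## I. Introduction

An associative memory reconstructs a stored bit string from a corrupted copy of it, called the probe. In the Hopfield network [1] the memories determine the couplings of an Ising model and the probe is its initial state. Neigovzen et al. [2] proposed to supply the probe as a local field and to find the ground state by quantum annealing. Seddiqi and Humble [3] simulated this scheme on small networks and left the scaling of its gap open.

Santra, Shehab and Balu [4] asked how the capacity of the scheme trades off against its radius of attraction, and argued for an exponential capacity. Their calculation treats the memories as degenerate ground states. This holds for orthogonal memories but not for random ones, and we do not use it. They also anticipated that a linear number of memories could be recalled in polynomial time, but did not analyse the gap.

The phase diagram of the transverse-field Hopfield model has been computed by the replica method [5, 6]. Annealing bottlenecks in this and related models have been studied semiclassically [7–9]. Shcherbina and Tirozzi [10] determined the free energy per spin rigorously up to an error $O((p/N)^{1/3})$, which is too coarse to detect a gap. The available gap theorems rely on permutation symmetry [11] or on weak local perturbations [12]. Neither applies here: the symmetry disappears for $p\gg\log N$, and $\sum_j|J_{ij}|$ grows like $\sqrt p$. We know of no earlier inverse-polynomial gap bound in the retrieval phase at linear load.

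In this work we prove such a bound and, for weak probe fields and small loads, locate the point where it fails. The main tool is a general theorem: at small linear load and positive transverse field, a nondegenerate global minimum of the mean-field energy implies a gap independent of $N$.

Several ingredients are borrowed. Bovier and Gayrard [13] used local convexity of the Hubbard–Stratonovich action in the classical Hopfield model. Bauerschmidt and Bodineau [14] used its global convexity to prove classical functional inequalities. The quartic expansion at the transition goes back to Ref. [15]. Our weighted estimates are of Agmon and Combes–Thomas type.

Sec. II gives the setup and the results. Sec. III proves the general gap theorem, Sec. IV derives the threshold, and Sec. V discusses the scope of the results. The appendices contain the disorder estimates and the analysis of the end of the schedule.

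## II. Theoretical setup

We describe the network in subsec. II A and the annealing process in subsec. II B. The remaining subsections state the results on the gap, the radius of attraction and the capacity.

### A. Hopfield network and probe

The memories $\xi^1,\dots,\xi^p$ are independent and uniform in $\{\pm1\}^N$. Write $\xi_i=(\xi_i^1,\dots,\xi_i^p)$, and let $X_i,Z_i$ be Pauli operators. Up to a constant, the Hebbian couplings $J_{ij}=\xi_i\cdot\xi_j/N$ give

$$H=H_\Gamma=-\Gamma\sum_iX_i-\frac N2|M|^2-\sum_ih_iZ_i,\qquad M=\frac1N\sum_i\xi_iZ_i .$$

A probe $\chi\in\{\pm1\}^N$ for the memory $\xi^1$ enters through $h_i=h\chi_i$. A *random probe* is obtained by flipping each bit of $\xi^1$ independently with probability $f$. We put $m=1-2f$. Both $p$ and $f$ may depend on $N$, and "with high probability" refers to $N\to\infty$.

### B. Quantum annealing

Let $E_0$ be the ground energy of $H_\Gamma$ and $\Delta(\Gamma)$ its gap. For $\Gamma>0$ the ground state $\Omega$ is unique and has positive amplitudes.

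The linear schedule is $-(1-s)\sum_iX_i+sH_0=sH_{(1-s)/s}$. Suppose that $\|H_0\|=O(N)$ and that $\Delta(\Gamma)\ge\delta(1+\Gamma)$ for all $\Gamma\ge\Gamma_0$. By the adiabatic theorem [16], an anneal of duration $T_{\rm anneal}$ that stops at $\Gamma_0$ prepares the ground state with error $O(N^2/\delta^3T_{\rm anneal})$.

We say that the ground state at $\Gamma_0$ *recalls* $\xi^1$ if measuring it gives, with probability $1-o(1)$, a string within Hamming distance $\Gamma_0^2N$ of $\xi^1$.

### C. The gap and the mean-field energy

For $\phi\in\mathbb R^p$ define

$$F(\phi)=\frac12|\phi|^2-\frac1N\sum_i\psi(h_i+\xi_i\cdot\phi),\qquad \psi(x)=\sqrt{\Gamma^2+x^2}.$$

**Theorem 1.** *For all $\kappa_0,\Gamma_0\in(0,1]$ there are $\alpha_0,c>0$ such that the following holds with high probability when $p\le\alpha_0N$. For every $\Gamma\ge\Gamma_0$ and all real fields $h_i$, if some $\phi^*$ satisfies*

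$$F(\phi)\ge F(\phi^*)+\kappa_0|\phi-\phi^*|^2\quad\text{for all }\phi,\tag{1}$$

*then $\Delta(\Gamma)\ge c(1+\Gamma)$.*

### D. Radius of attraction

The fields in Theorem 1 may depend on the memories, so it covers worst-case probes.

**Theorem 2.** *Fix $\Gamma_0\in(0,1/2]$. For every sufficiently small $h>0$ there are $\alpha_0,c>0$ such that the following holds with high probability when $p\le\alpha_0N$. For every probe within Hamming distance $N/7$ of $\xi^1$, we have $\Delta(\Gamma)\ge c(1+\Gamma)$ for all $\Gamma\ge\Gamma_0$, and the ground state at $\Gamma_0$ recalls $\xi^1$.*

### E. Capacity and its tradeoff with the radius

Let

$$\Lambda=\min_{s>1/2}\frac{(1+s)^4}{3s(2s-1)}=\frac{55\sqrt{33}-39}{64}.$$

The minimum is attained at $s_*=(7+\sqrt{33})/8$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\Gamma_0\in(0,1/2]$. For every sufficiently small $h>0$ there are $\alpha_0,c>0$ such that the following holds with high probability, for $p\le\alpha_0N$ and a random probe with $m\ge\log N/\sqrt N$.*

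*(i) If $p\le(\Lambda-\varepsilon)m^2N$, then $\Delta(\Gamma)\ge cm^2(1+\Gamma)$ for all $\Gamma\ge\Gamma_0$, and the ground state at $\Gamma_0$ recalls $\xi^1$.*

*(ii) If in addition $p\le N/\log^{10}N$, the same bound holds for all $\Gamma\ge0$, and the ground state at $\Gamma=0$ is exactly $|\xi^1\rangle$.*

*(iii) If $p\ge(\Lambda+\varepsilon)m^2N$, then $\Delta(\Gamma)\le\exp(-cN^{1/3}p^{2/3})$ for some $\Gamma\in[1/2,2]$.*

In cases (i) and (ii), any $T_{\rm anneal}\gg N^2/m^6$ suffices. For fixed $f$ close to $1/2$, the minimum gap on $\Gamma\ge\Gamma_0$ drops from a constant to $e^{-cN}$ as the load crosses $\Lambda(1-2f)^2$. Some logarithmic loss in (ii) is necessary, because a Hebbian memory stops being a local minimum at $p$ of order $N/\log N$ [17].

## III. The spectral gap at linear load

Subsec. III A localizes the ground state. Subsec. III B derives a gap from convexity in the space of field histories. Subsecs. III C and III D verify that convexity.

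Constants $c,C>0$ change from line to line and never depend on $N$ or $p$. We use a small parameter $a$ satisfying

$$\max(p,\log^2N)\le aN,\qquad a\le\alpha_0,$$

and we set

$$\zeta=\sqrt{a\log(1/a)},\qquad \Sigma=\frac1N\sum_i\xi_i\xi_i^T,\qquad q=\frac1N\sum_i\chi_i\xi_i.$$

The subscript $\perp$ denotes coordinates $2,\dots,p$. Appendix A shows that the following hold with high probability. Statements involving $\chi$ refer to a random probe.

**(D1)** If $|u_i|\le1$ and $N^{-1}\sum|u_i|\le\delta$ with $a\le\delta\le1$, then $\|N^{-1}\sum u_i\xi_i\xi_i^T\|\le C\delta\log(e/\delta)$.

**(D2)** For a given bounded Lipschitz function $g$, the matrix $N^{-1}\sum g(\Gamma,\chi_i,\xi_i\cdot\phi)\xi_i\xi_i^T$ is within $C\zeta$ of its expectation in operator norm, uniformly in $|\phi|\le10$ and $\Gamma\in[\Gamma_0,16]$. In particular $\|\Sigma-I\|\le C\zeta\le0.01$.

**(D3)** $|q_1-m|$ and $\|q_\perp\|_\infty$ are at most $\sqrt{3\log N/N}$, and $\big||q_\perp|^2-p/N\big|\le\sqrt{p\log N}/N$.

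### A. Localization of the ground state

**Lemma 1.** *(a) With $\gamma$ a standard Gaussian vector in $\mathbb R^p$,*

$$E_0\le N\min F,\qquad H\succeq N\,\mathbb E_\gamma F(M+\gamma/\sqrt N)-(1+\Gamma)p/2 .$$

*(b) Let $0<\Gamma\le16$ and $0<\theta\le1$. Suppose $H\succeq E_0+N(U-\theta)$ with $U\ge0$ diagonal. Then the strings at Hamming distance at least $k$ from $\{U\le3\theta\}$ have ground-state probability at most $3e^{-c\sqrt\theta k}$.*

*Proof.* (a) The operator $H^\phi=H+\frac N2|M-\phi|^2$ describes independent spins and has ground energy $NF(\phi)$. Since $H\preceq H^\phi$, the first claim follows.

Let $G_\phi=(N/2\pi)^{p/4}e^{-N|M-\phi|^2/4}$, so that $\int G_\phi^2\,d\phi=1$. A spin flip moves $M$ by $2\sqrt p/N$. Gaussian integration therefore gives

$$\int G_\phi H^\phi G_\phi\,d\phi=H+\frac p2+\Gamma(1-e^{-p/2N})\sum_iX_i\preceq H+\frac{(1+\Gamma)p}2.\tag{2}$$

Insert $H^\phi\succeq NF(\phi)$ on the left.

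(b) For a real function $u$ on the cube, the eigenvalue equation gives

$$\langle u\Omega|H-E_0|u\Omega\rangle=\Gamma\sum_{\text{edges }zz'}\Omega(z)\Omega(z')\,(u(z)-u(z'))^2.\tag{3}$$

Take $u=e^{\lambda d}$, where $d$ is the distance to $\{U\le3\theta\}$ and $\lambda=c\sqrt\theta$. Then (3) is at most $\Gamma N(\cosh\lambda-1)\|u\Omega\|^2\le N\theta\|u\Omega\|^2$. Hence

$$3\theta(\|u\Omega\|^2-1)\le\langle u\Omega|U|u\Omega\rangle\le2\theta\|u\Omega\|^2,$$

so $\|u\Omega\|^2\le3$. ∎

### B. From convexity to a gap

Let $\beta$ be an even integer. The Feynman–Kac expansion of $\operatorname{tr}e^{-\beta H}$ defines a probability measure $\mathbb P$ on paths $\sigma:\mathbb R/\beta\mathbb Z\to\{\pm1\}^N$. A path has weight $\Gamma\,d\tau$ per flip, times $\exp\int(\frac N2|M|^2+\sum h_i\sigma_i)\,d\tau$. Time differences are measured on the circle.

Let $\Pi$ average over consecutive time slabs of length $1/n$. Define $\mathbb P_n$ by replacing $|M|^2$ with $|\Pi M|^2$. By dominated convergence, $\mathbb P_n\to\mathbb P$ in total variation as $n\to\infty$. Adjoin the step function

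$$\phi=\Pi M+N^{-1/2}\,\Pi\dot B,$$

where $B$ is an independent Brownian motion in $\mathbb R^p$.

Completing the square shows that, given $\phi$, the spins are independent and spin $i$ sees the field $b_i(\tau)=h_i+\xi_i\cdot\phi(\tau)$. Write $\mathbb E_\phi$ for this conditional expectation. The field has density proportional to $e^{-NS}$, with $L^2$ gradient $\nabla S=\phi-\mathbb E_\phi\Pi M$.

For one spin in any field history $b$,

$$\operatorname{Cov}_b(\sigma(\tau),\sigma(\tau'))=2\Pr\big(\text{two independent copies are constant and opposite on an arc from }\tau\text{ to }\tau'\big).\tag{4}$$

To see this, write the covariance as $\frac12\mathbb E[(\sigma-\sigma')(\tau)(\sigma-\sigma')(\tau')]$. Exchanging the copies on the interval of disagreement containing $\tau'$ preserves the measure. It reverses the sign of the product unless that interval also contains $\tau$.

In particular these covariances are nonnegative. Define

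$$\mathcal X_\tau[b]=\int\operatorname{Cov}_b(\sigma(\tau),\sigma(\tau'))\,d\tau',\qquad Q(\tau)=\frac1N\sum_i\mathcal X_\tau[b_i]\,\xi_i\xi_i^T .$$

**Lemma 2.** *Let the $\xi_i$ be any real vectors with $\|\Sigma\|\le2$. Suppose that for all large $n$ there is a set $\mathcal K$ of fields with $\mathbb P_n(\mathcal K)\ge1-\delta>0$ which is a product, over the unit time intervals, of closed convex sets. Suppose that on $\mathcal K$, for all $i,\tau,\tau'$,*

$$\big|\mathbb E_\phi[\sigma_i(\tau)\mid\sigma_i(\tau')]-\mathbb E_\phi\sigma_i(\tau)\big|\le Ae^{-|\tau-\tau'|/A},\qquad Q(\tau)\preceq1-\kappa,\tag{5}$$

*where $0<\kappa\le1$. Then, with $c,C$ depending only on $A$,*

$$e^{-\beta\Delta}\le12\delta+C\kappa^{-1}N^2e^{-c\kappa\beta}.$$

*Proof.* We show that $\sigma(0)$ and $\sigma(\beta/2)$ are nearly independent, and then that this forces a gap.

*Weighted contraction.* The derivative $\mathcal C$ of $\phi\mapsto\mathbb E_\phi\Pi M$ is the compression by $\Pi$ of the kernel

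$$\frac1N\sum_i\operatorname{Cov}_\phi(\sigma_i(\tau),\sigma_i(\tau'))\,\xi_i\xi_i^T .$$

By (4) and $2xy\le x^2+y^2$, we have $0\le\langle u,\mathcal Cu\rangle\le\int u^TQu$. Thus $\|\mathcal C\|\le1-\kappa$ on $\mathcal K$.

Let $w(\tau)=e^{-\lambda|\lfloor\tau\rfloor-\beta/2|}$ and $\|u\|_w^2=\int w|u|^2$. By (5), the kernel has norm at most $2Ae^{-|\tau-\tau'|/A}$. For small $\lambda$, Schur's test shows that conjugation by $\sqrt w$ changes $\mathcal C$ by at most $C\lambda$. Choose $\lambda=c\kappa$ so that $\|\mathcal C\|_w\le1-\kappa/2$ on $\mathcal K$.

*Coupling.* Condition on $\mathcal K$. Conditioning further on $\sigma(0)=z$ changes $\nabla S$ by $\mathbb E_\phi\Pi M-\mathbb E_\phi[\Pi M\mid\sigma(0)=z]$. By (5), this has weighted norm at most $Ce^{-\lambda\beta/4}$.

Run the stationary Langevin diffusions of these two laws of $\phi$ with the same noise, normally reflected in $\mathcal K$. Such diffusions exist for Lipschitz drifts in convex domains [18]. Reflection cannot increase the weighted distance, because each factor of $\mathcal K$ is convex and $w$ is constant on it. In the diffusion time $s$,

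$$d\|\phi-\phi'\|_w\le\big(-\tfrac\kappa2\|\phi-\phi'\|_w+Ce^{-\lambda\beta/4}\big)\,ds.$$

For large $s$ we obtain a coupling of the two laws with $\mathbb E\|\phi-\phi'\|_w\le C\kappa^{-1}e^{-\lambda\beta/4}$.

Applying (5) along the segment from $\phi$ to $\phi'$ gives

$$\big|\mathbb E_\phi\sigma_i(\beta/2)-\mathbb E_{\phi'}[\sigma_i(\beta/2)\mid\sigma(0)=z]\big|\le C\sqrt N\|\phi-\phi'\|_w+Ae^{-\beta/2A}.$$

Both conditional laws are products, so summing over $i$ bounds their total variation distance. Now remove the conditioning on $\mathcal K$ and let $n\to\infty$. If $\mu$ is the law of $\sigma(0)$, the law of $(\sigma(0),\sigma(\beta/2))$ is within total variation distance

$$\delta'=3\delta+C\kappa^{-1}N^2e^{-c\kappa\beta}$$

of $\mu\otimes\mu$.

*The gap.* Put $\mathcal Z=\operatorname{tr}e^{-\beta(H-E_0)}\ge1+e^{-\beta\Delta}$. The joint law is $\langle z|e^{-\beta(H-E_0)/2}|z'\rangle^2/\mathcal Z$, and these matrix elements are nonnegative. Its Hellinger affinity with $\mu\otimes\mu$ is at least $1-\delta'$. Therefore

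$$1-\delta'\le\mathcal Z^{-1/2}\langle\sqrt\mu\,|e^{-\beta(H-E_0)/2}|\sqrt\mu\rangle\le\mathcal Z^{-1/2}\le1-\tfrac14e^{-\beta\Delta}.\qquad∎$$

### C. Response of a single spin

On a time interval with its right endpoint pinned, a single spin is an inhomogeneous Markov chain. Its two flip rates are $\Gamma r(\tau)$ and $\Gamma/r(\tau)$, where $r$ is a ratio of partition functions. Their sum is at least $2\Gamma$, so two copies coalesce at rate at least $2\Gamma$. The same holds with time reversed. This gives:

**(M)** For any field history, changing the spin at one endpoint changes the law of the path beyond distance $s$ by at most $e^{-2\Gamma s}$ in total variation.

Hence the first quantity in (5) is always at most $4e^{-2\Gamma|\tau-\tau'|}$, and $\mathcal X_\tau\le4/\Gamma$.

This settles large transverse fields. At $\Gamma=16$ we have $Q\preceq1/2$ for every $\phi$. Lemma 2 with $\delta=0$ and $\beta\to\infty$ gives $\Delta\ge c$. For $\Gamma>16$, the operator $(16/\Gamma)H_\Gamma$ has the same form with shorter vectors $\xi_i$, so $\Delta\ge c\Gamma$. For the rest of Secs. III and IV we take $\Gamma\in[\Gamma_0,16]$.

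The field $\phi$ contains white noise, so we need a norm that stays bounded as $n\to\infty$. For an interval $J$, let

$$\|v\|_J=\sup_{I\subset J}\Big|\int_Iv\Big|,$$

the supremum being over subintervals. Take $\beta=2N$ and $\ell=(2/\Gamma_0)\log(1/a)$. For a given $\tau$, abbreviate $\|v\|=\|v\|_{[\tau-\ell,\tau+\ell]}$.

**Lemma 3.** *For all real constants $b$ and bounded real functions $v$,*

$$|\mathcal X_\tau[b+v]-\psi''(b)|\le C\ell^2\|v\|+Ca.\tag{6}$$

*For each $h$ there is also a real linear functional $\mathcal D$, with $|\mathcal Dv|\le C\ell^2\|v\|$, such that for all real $x$,*

$$|\mathcal X_\tau[h+x+v]-\psi''(h+x)-\sin\mathcal Dv|\le C\ell^4\|v\|(\|v\|+|x|)+Ca.\tag{7}$$

*Proof.* Take $\tau=0$. Let $\mathcal Y$ be $\int_{-\ell/2}^{\ell/2}\operatorname{Cov}(\sigma(0),\sigma(s))\,ds$, computed on $[-\ell,\ell]$ with free ends. By (M), $|\mathcal X_0-\mathcal Y|\le C\ell e^{-\Gamma\ell}\le Ca$ for every field. For a constant field,

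$$\mathcal X_0[b]=\partial_b\big[\psi'(b)\tanh\beta\psi(b)\big]=\psi''(b)+O(a).$$

In a constant field, the free partition function $\langle+|e^{2\ell(\Gamma X+bZ)}|+\rangle$ lies between $\frac12e^{2\ell\psi(b)}$ and $e^{2\ell\psi(b)}$. Replacing $\Gamma$ by $\Gamma e^{1/\ell}$ shows that the number $\nu$ of flips satisfies $\mathbb Ee^{\nu/\ell}\le C$, uniformly in $b$.

Moreover $|\int v\sigma|\le(1+\nu)\|v\|$. So $\mathbb E|e^{\int v\sigma}-1|\le1/2$ for complex $v$ with $\|v\|\le c/\ell$. On this ball, $\mathcal Y[b+v]$ is holomorphic in $v$ and bounded by $C\ell$. On the half ball, Cauchy's estimates bound its first two derivatives by $C\ell^2$ and $C\ell^3$. This proves (6) there. Elsewhere (6) follows from $\mathcal X_0\le C$.

Let $\mathcal D$ be the derivative of $\mathcal Y$ at the constant field $h$. If $\|v\|+|x|\le c/\ell^2$, then (7) follows from Taylor's theorem and $|y-\sin y|\le y^2$. Otherwise it follows from (6). ∎

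### D. Proof of Theorem 1

Assume (1). We track the dependence on $\kappa_0$ for later use.

Put $W=N\kappa_0|M-\phi^*|^2$. Lemma 1(a) gives $H-W\succeq E_0-Cp$. By Hölder's inequality for traces,

$$\mathbb E\,e^{\int_0^1W}=\frac{\operatorname{tr}(e^{-(H-W)}e^{-(\beta-1)H})}{\operatorname{tr}e^{-\beta H}}\le\Big(\frac{\operatorname{tr}e^{-\beta(H-W)}}{\operatorname{tr}e^{-\beta H}}\Big)^{1/\beta}\le2e^{Cp}.$$

Thus $\int_0^1|M-\phi^*|^2\le Ca/\kappa_0$ except with probability $e^{-2aN}$.

For the noise, $\|\xi_i\cdot\Pi\dot B\|_{[0,1]}$ is at most the oscillation of $\xi_i\cdot B$ on $[0,1]$. Consider the root mean square over $i$ of these oscillations. It has expectation at most $C\sqrt p$. It is $\sqrt2$-Lipschitz in the Cameron–Martin norm, since $\|\Sigma\|\le2$. By Gaussian concentration it is at most $C\sqrt{aN}$, except with probability $e^{-2aN}$.

A union bound now shows that, for large $n$, the set

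$$\mathcal K=\Big\{\phi:\ \frac1N\sum_i\|\xi_i\cdot(\phi-\phi^*)\|^2_{[k,k+1]}\le\frac{Ca}{\kappa_0}\ \text{ for all integers }k\Big\}$$

has probability at least $1-e^{-aN}$. It has the product form required by Lemma 2. Since $aN\ge\log^2N$, that lemma gives

$$Q(\tau)\preceq1-a\ \text{ for all }\tau\text{ and all }\phi\in\mathcal K\quad\Longrightarrow\quad\Delta\ge ca.\tag{8}$$

Fix $\tau$ and $\phi\in\mathcal K$. The numbers $\delta_i=\|\xi_i\cdot(\phi-\phi^*)\|$ satisfy

$$\frac1N\sum_i\delta_i^2\le C\ell^2a/\kappa_0.\tag{9}$$

We compare $Q(\tau)$ with its static value

$$Q^*=\frac1N\sum_i\psi''(h_i+\xi_i\cdot\phi^*)\xi_i\xi_i^T=I-\nabla^2F(\phi^*)\preceq1-2\kappa_0 .$$

By (6), (9) and (D1), $\|Q(\tau)-Q^*\|\le C\ell^4\sqrt{a/\kappa_0}$. Take $a=\alpha_0\le\kappa_0$ so small that this is below $\kappa_0$, and apply (8). ∎

## IV. The mean-field landscape and the threshold

Near $\Gamma=1$, the probe pulls the state towards the target memory and also towards a diffuse mixture of all the others. Subsec. IV A solves this competition for a quartic polynomial. Subsec. IV B reduces $F$ to that polynomial. Subsecs. IV C and IV D treat the two sides of the threshold.

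### A. The quartic problem

For a unit vector $k\in\mathbb R^p$ with $k_1\ge0$, let

$$L(u)=\tfrac34|u|^4-\tfrac12\|u\|_4^4-\tfrac t2|u|^2-k\cdot u .$$

**Lemma 4.** *Suppose that one of the following holds:*

*(A) $|k_\perp|^2\le(\Lambda-\varepsilon)k_1^2$, and $\|k_\perp\|_\infty$ is sufficiently small in terms of $\varepsilon$;*

*(B) $|k_\perp|^2\le(1-\varepsilon)k_1^2$.*

*Then for $|t|\le T$ there is a point $\bar u$ with $L(u)\ge L(\bar u)+c|u-\bar u|^2$ for all $u$, where $c=c(\varepsilon,T)$.*

*Proof.* We may assume that all $k_\mu\ge0$. Let $u$ be a global minimizer, so $0<|u|\le C$. Changing signs and exchanging coordinates shows that $x=u_1$ equals $\|u\|_\infty$.

With $\lambda=3|u|^2-t$, stationarity reads $\lambda u_\mu-2u_\mu^3=k_\mu$. In particular $\lambda=2x^2+k_1/x$. Put $s=2x^3/k_1$ and $y_\mu=u_\mu/x$. For $\mu\ge2$,

$$y_\mu(1+s-sy_\mu^2)=k_\mu/k_1 .$$

The left side is negative on $[-1,0)$. On $[0,1]$ it is concave, with endpoint values $0$ and $1$. So there is exactly one root in $[-1,1]$, and it satisfies

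$$0\le y_\mu\le k_\mu/k_1,\qquad 1+s-3sy_\mu^2\ge1-k_\mu/k_1\ge c.$$

Thus $u$ and $t=3|u|^2-\lambda$ are smooth functions of $x>0$. Differentiation gives

$$t'(x)=\frac\lambda x(1-\mathcal J),\qquad \mathcal J=\sum_{\mu\ge2}\frac{k_\mu^2}{k_1^2}\,j(s,y_\mu),$$

$$j(s,y)=\frac{3s(2s-1)}{(1+s)(1+s-sy^2)^2(1+s-3sy^2)} .$$

We claim that $\mathcal J\le1-c$. This is clear for $s\le1/2$, so let $s>1/2$. In case (A) it follows from $j(s,y)\le(1+Cy^2)j(s,0)$ for small $y$, and $\max_sj(s,0)=1/\Lambda$.

In case (B), let $y\in(0,1)$ solve $s(y+y^2)=1$. Then $y(1+s-sy^2)=1$, so $y_\mu\le y$. As $j(s,\cdot)$ increases on $[0,y]$,

$$j(s,y_\mu)\le j(s,y)=\frac{3y^2(2+y)}{(1+y+y^2)(1+2y)}\le1.$$

The last inequality is equivalent to $(1-y)(1+4y+y^2)\ge0$. This proves the claim.

Hence $t(x)$ is strictly increasing and the minimizer is unique. Its Hessian is $\operatorname{diag}(\lambda-6u_\mu^2)+6uu^T$, which is bounded. The block $\mu\ge2$ is at least $c$, and its Schur complement is

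$$\frac{\lambda(1-\mathcal J)}{1+6\sum_{\mu\ge2}u_\mu^2/(\lambda-6u_\mu^2)}\ge c.$$

So the Hessian is at least $c$.

The same conclusions hold with $k$ replaced by $k+e$, for $|e|\le c$. By uniqueness and the implicit function theorem, the minimizer is $C$-Lipschitz in $e$. Therefore $\min_u[L(u)-e\cdot u]\ge L(\bar u)-e\cdot\bar u-C|e|^2$, that is,

$$L(u)-L(\bar u)\ge e\cdot(u-\bar u)-C|e|^2 .$$

For bounded $u$, take $e$ to be a small multiple of $u-\bar u$. For large $u$, use quartic growth. ∎

**Lemma 5.** *Suppose $|k_\perp|^2\ge(\Lambda+\varepsilon)k_1^2$, and $\|k_\perp\|_\infty$ is sufficiently small in terms of $\varepsilon$. There are $c_1=c_1(\varepsilon)>0$, $T\le C(\varepsilon)$ and $x_0>0$ such that $L(u)\ge\min L+c_1$ in each of these cases:*

- *$|t|\le T$ and $\big|\|u\|_4-x_0\big|\le c_1$;*
- *$t=-T$ and $\|u\|_4\ge x_0$;*
- *$t=T$ and $\|u\|_4\le x_0$.*

*Proof.* We reduce to two variables. Put $x=\|u\|_4$, $y=(|u|^2-x^2)^{1/2}$ and

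$$L_2(x,y)=\tfrac14(x^4+6x^2y^2+3y^4)-\tfrac t2(x^2+y^2)-k_1x-|k_\perp|y .$$

The nonlinear terms of $L(u)$ and $L_2(x,y)$ coincide.

Let $\delta=\|k_\perp\|_\infty^{1/2}$. Split $u=u'+u''$, where $u'$ contains the coordinates larger than $\delta$ in absolute value. Then $x^2\le|u'|^2+\delta|u|$, so $|u''|^2\le y^2+\delta|u|$. Consequently

$$k\cdot u\le k_1x+|k_\perp|\sqrt{y^2+\delta|u|}+\delta|u|^2 .$$

Thus $L(u)\ge L_2(x,y)-C\sqrt\delta$ for bounded $u$. Testing $L$ on vectors of the form $(x,yk_\perp/|k_\perp|)$ gives $\min L\le\min L_2$. So it suffices to prove the claim for $L_2$ on the quadrant $x,y\ge0$.

At a critical point of $L_2$ with $x>0$, we have $\lambda=2x^2+k_1/x$ and $y=|k_\perp|/\lambda$. The Hessian determinant is $\lambda^2+6y^2(\lambda-6x^2)$. For $k_1>0$ it equals $\lambda^2[1-j(s,0)|k_\perp|^2/k_1^2]$, which is negative at $s=s_*$. For $k_1=0$ it equals $-2$ at $x=1$. In both cases there is an $x_0>0$ that is not the first coordinate of a minimizer for any $t$.

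As $t\to-\infty$, the minimizers tend to $0$. As $t\to+\infty$, we have $\min L_2\le-t^2/4$, while $L_2\ge-t^2/12-O(t)$ on $x\le x_0$. This fixes $T$, and compactness supplies $c_1$. The strict inequalities persist for nearby values of $(k_1,|k_\perp|)$. The admissible values form a compact arc, so the constants are uniform. ∎

### B. Reduction to the quartic problem

We choose $a$ as follows:

- $a=\alpha_0$ in Theorem 2;
- $a=\min(\alpha_0,5m^2)$ in Theorem 3(i);
- $a=p/N$ in Theorem 3(iii).

In each case $|q|\ge c\sqrt a$. Put $k=q/|q|$. By (D3), the hypotheses of Theorem 3(i) and 3(iii) give those of Lemma 4(A) and Lemma 5, with $\varepsilon/2$ in place of $\varepsilon$. In Theorem 2, $q_1\ge5/7$ and $|q|^2\le\|\Sigma\|\le1.01$, so Lemma 4(B) holds with $\varepsilon=0.02$.

Constants in this subsection do not depend on $h$. Since $\psi$ is 1-Lipschitz,

$$F(\phi)\ge F(0)+|\phi|^2/4\qquad\text{for }|\phi|\ge10.\tag{10}$$

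It is therefore enough to consider $|\phi|\le10$.

*Decomposition.* Let

$$\psi_\pm(x)=\tfrac12[\psi(x+h)\pm\psi(x-h)],\qquad V(x)=\tfrac12x^2-\psi_+(x),\qquad \bar F(\phi)=\mathbb E\,V(\xi\cdot\phi),$$

with $\xi$ uniform in $\{\pm1\}^p$. Define $\vartheta$, $g$, $\rho$ and $t$ by

$$V(x)=V(0)-\tfrac\vartheta2x^2+\tfrac g4x^4+O(x^6),\qquad g\rho^3=\psi'(h)|q|,\qquad t=\vartheta/(g\rho^2).$$

At $h=0$ we have $\vartheta=1/\Gamma-1$ and $g=1/(2\Gamma^3)$. For small $h$, then, $g\asymp1$ and $\rho^3\asymp h|q|$.

Write $F=\bar F-g\rho^3k\cdot\phi+R$. Then $R(0)=0$ and $\nabla R(0)=0$. We have $\psi(x+h\chi)=\psi_+(x)+\chi\psi_-(x)$ and $|\psi_-''|\le Ch$. So (D2) bounds $\|\nabla^2R\|$ by $C(\zeta+hm)$ for a random probe, and by $C(\zeta+h)$ for every probe. In all our cases,

$$\|\nabla^2R\|\le C(\zeta+\rho^3)\le\eta\rho^2 .\tag{11}$$

Here $\eta$ can be made arbitrarily small by choosing first $h$ and then $\alpha_0$ small, because $\rho^2\ge ch^{2/3}a^{1/3}$.

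*The wells of $\bar F$.* For $0\le r\le1$, let $d$ be the distance from $\phi$ to the set of *wells* $\{\pm re_\mu\}$. With $Y=(\xi\cdot\phi)^2-r^2$, we claim that

$$\mathbb E\min(Y^2,1)\ge c\,\mathbb EY^2\ge c'(r^2+|\phi|^2)d^2.\tag{12}$$

The first inequality follows from hypercontractivity and the Paley–Zygmund inequality. For the second, put $s=|\phi|$ and $x=\|\phi\|_\infty$. Then

$$\mathbb EY^2=(s^2-r^2)^2+2(s^4-\|\phi\|_4^4)\ge(s^2-r^2)^2+2s^3(s-x),$$

while $d^2=(s-r)^2+2r(s-x)$. For $s\ge r/2$, compare term by term. For $s<r/2$, the first term alone suffices.

The function $s\mapsto V(\sqrt s)$ is uniformly strongly convex on $[0,36]$ for $h=0$, and hence for small $h$. Also $V(x)\ge V(0)+x^2/4$ for $|x|\ge6$. So $V$ has a unique minimizer $r\ge0$, with $r\le1$ and $r^2\asymp\max(\vartheta,0)$. Moreover

$$V(x)-V(r)\ge c\min\{(x^2-r^2)^2,1\}+c\max(-\vartheta,0)x^2.$$

Together with (12), this gives

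$$\bar F(\phi)-V(r)\ge c(|\vartheta|+|\phi|^2)\,d^2.\tag{13}$$

*The critical window.* Let $|t|\le T$. Since $\mathbb E(\xi\cdot u)^4=3|u|^4-2\|u\|_4^4$,

$$\frac{F(\rho u)-F(0)}{g\rho^4}=L(u)+\mathcal R(u),\qquad\|\nabla^2\mathcal R\|\le C(\eta+\rho^2|u|^4),\tag{14}$$

where $\mathcal R$ and its gradient vanish at $0$. By (10), (11) and (13), the left side is at least $|u|^2$ for $|u|\ge K(T)$. On $|u|\le K(T)$, the remainder is as small as we wish in $C^2$.

**Proposition 6.** *Under the hypotheses of Theorem 2 or Theorem 3(i), for every $\Gamma\in[\Gamma_0,16]$ inequality (1) holds with $\kappa_0=c\rho^3$, and*

$$\nabla^2F(\phi^*)\succeq c(|\phi^*|^2+\rho^2).\tag{15}$$

*At $\Gamma=\Gamma_0$ we also have $\phi_1^*\ge1-\Gamma_0^2$.*

*Proof.* First let $|t|\ge T$, where $T$ is a large constant to be fixed. By (13), $\nabla^2\bar F\succeq c|\vartheta|$ at each well. Also $\|\nabla^3\bar F(\phi)\|\le C|\phi|$. With (11), this gives $\nabla^2F\succeq c|\vartheta|$ on a ball of radius $c_2|\vartheta|^{1/2}$ about $re_1$.

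Let $\omega$ be the well nearest to $\phi$. We have $|\nabla(F-\bar F)|\le C\rho^3+\eta\rho^2|\phi|$. By (13) and Young's inequality,

$$F(\phi)-F(\omega)\ge c|\vartheta|d^2-C(T^{-1}+\eta^2)\rho^4 .$$

The values at the wells are known exactly:

$$F(\pm re_\mu)=V(r)\mp\psi_-(r)q_\mu,\qquad\psi_-(r)=\frac{2rh}{\psi(r+h)+\psi(r-h)}.\tag{16}$$

If $r>0$, every other well therefore lies at least $c\rho^3r$ above $re_1$. If $r=0$, there is only one well. In both cases, for $T$ large and $\eta$ small,

$$F(\phi)-F(re_1)\ge c\rho^3|\vartheta|^{-1/2}|\phi-re_1|^2-\rho^4 .\tag{17}$$

For $|\phi-re_1|\ge\frac12c_2|\vartheta|^{1/2}$, the first term is at least $c\sqrt T\rho^4$. Fix $T$ so that this exceeds $2\rho^4$. The minimizer then lies in the half ball, which gives (15). Inequality (1) follows from strong convexity inside the ball and from (17) outside it.

Now let $|t|\le T$, and apply Lemma 4 to (14). The Hessian of $L$ is Lipschitz on bounded sets, uniformly in $p$. So $L+\mathcal R$ is strongly convex on a fixed ball about $\bar u$, its minimizer is close to $\bar u$, and it retains quadratic growth. This gives (1) with the better constant $c\rho^2$. It also gives (15), since $|\phi^*|\le K\rho$.

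Finally, at $\Gamma_0$ we are in the first case, and (17) gives $|\phi^*-re_1|^2\le C\rho$. As $h\to0$, we have $\rho\to0$ and $r\to\sqrt{1-\Gamma_0^2}>1-\Gamma_0^2$. ∎

### C. Below the threshold

From here on, constants may depend on $h$. The gap bound in Theorem 2 follows from Proposition 6 and Theorem 1.

For Theorem 3(i), the first-order estimate (6) is too weak near the transition. We use (7), whose linear term nearly cancels because the probe signs are random.

We have $\kappa_0\ge cm\ge c\sqrt a$. Fix $\tau$ and $\phi\in\mathcal K$, and let $\bar v=\mathcal D(\phi-\phi^*)$, with $\mathcal D$ applied to each component. By (9) and $\Sigma\succeq1/2$, we have $|\bar v|\le C\ell^3\sqrt{a/m}\le1$. Since $\mathcal X_\tau[-b]=\mathcal X_\tau[b]$, Eq. (7) gives

$$Q(\tau)-Q^*=\frac1N\sum_i\chi_i\sin(\xi_i\cdot\bar v)\,\xi_i\xi_i^T+\frac1N\sum_iu_i\,\xi_i\xi_i^T,$$

where $|u_i|\le C$ and $|u_i|\le C\ell^4\delta_i(\delta_i+|\xi_i\cdot\phi^*|)+Ca$.

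Because $\mathbb E[\chi_i\mid\xi_i]=m\xi_i^1$, (D2) bounds the first sum by $C(\zeta+m|\bar v|)\le C\ell^3\sqrt a$. By (9), the average of $|u_i|$ is at most $C\ell^6(\sqrt a+|\phi^*|a^{1/4})$. Applying (D1),

$$\|Q(\tau)-Q^*\|\le C\ell^7(\sqrt a+|\phi^*|a^{1/4})\le C\ell^7a^{1/12}\,(|\phi^*|^2+a^{1/3}).$$

On the other hand, (15) gives $Q^*\preceq1-c(|\phi^*|^2+a^{1/3})$. For small $\alpha_0$ it follows that $Q(\tau)\preceq1-ca^{1/3}\preceq1-a$. Then (8) yields $\Delta\ge ca\ge c'm^2$.

It remains to prove recall in Theorems 2 and 3(i). Apply Lemma 1(b) at $\Gamma_0$, with $U=\kappa_0|M-\phi^*|^2$ and $\theta=Ca$. On $\{U\le3\theta\}$ we have $M_1\ge1-\Gamma_0^2-Ca^{1/4}$. A flip changes $M_1$ by $2/N$. So $M_1\ge1-2\Gamma_0^2$ except with probability $3e^{-c\sqrt aN}$, as required. ∎

### D. Above the threshold

Take $T,c_1,x_0$ from Lemma 5. For small $h$ we have $t>T$ at $\Gamma=1/2$ and $t<-T$ at $\Gamma=2$. Choose a subinterval on which $|t|\le T$ and whose endpoints have $t=\pm T$. By (14), $F(\rho u)\ge\min F+c\rho^4$ in the three cases of Lemma 5.

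Let $y(z)=\|M(z)\|_4/\rho-x_0$. For small $\alpha_0$, we have $a\ll\rho^4$. The Gaussian shift in Lemma 1(a) is then below $c_1\rho/2$ with probability at least $1/2$. So Lemma 1(b) applies with

$$U=\mathbb E_\gamma F(M+\gamma/\sqrt N)-\min F,\qquad\theta=c\rho^4,$$

and the set $\{U\le3\theta\}$ avoids the band $|y|\le c_1/2$.

Strings at Hamming distance $k$ satisfy $|M(z)-M(z')|^2\le8k/N$. Hence the band $|y|\le c_1/4$ has ground-state probability at most $3e^{-cN\rho^4}$ throughout the interval. The same bound holds for $\{y\ge0\}$ at $t=-T$, and for $\{y\le0\}$ at $t=T$.

Let $\Theta$ be $8y/c_1$ truncated to $[-1,1]$. Its ground-state mean is continuous in $\Gamma$ and changes sign, so it vanishes somewhere. At that point $\Theta\Omega\perp\Omega$ and $\|\Theta\Omega\|^2\ge1/2$. A flip changes $y$ by $o(1)$, so $\Theta$ varies only along edges inside the band $|y|\le c_1/4$. By (3),

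$$\Delta\le CNe^{-cN\rho^4}.$$

Since $N\rho^4\ge cN^{1/3}p^{2/3}$, this proves Theorem 3(iii). ∎

Part (ii) is proved in Appendix B.

## V. Discussion and conclusion

Hebbian recall by quantum annealing works in polynomial time at small linear load, as anticipated in Ref. [4], provided a small fraction of wrong bits is accepted. Exact recall costs at most a polylogarithmic factor in the load. For weak probe fields and radii close to $N/2$, the adiabatic capacity is $\Lambda(1-2f)^2N$. Beyond it, the ground state first follows the probe's accidental overlaps with the other memories and then jumps.

The results have limits. The probe field must be small, and we have not optimized over strong fields. Since $p\le\alpha_0N$, the threshold itself is reached only for $f$ close to $1/2$. Theorem 3(iii) bounds the gap and does not exclude recall by a nonadiabatic evolution. We claim no speedup over classical algorithms.

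Theorem 1 reduces the gap problem for other patterns of local fields, such as partial or weighted probes, to the study of one explicit function on $\mathbb R^p$. A natural next question is whether another learning rule, such as the projection rule, permits exact recall with a constant gap at linear load.

## Appendix A: Disorder estimates

For a unit vector $x$, we have $\mathbb Ee^{(\xi\cdot x)^2/4}\le2$. For a set $S$ of $k$ sites this gives

$$\Pr\Big(\sum_{i\in S}(\xi_i\cdot x)^2>s\Big)\le2^ke^{-s/4}.$$

Take a union bound over $S$ and over a $1/4$-net of the sphere, of size at most $9^p$. With high probability, $\|\sum_S\xi_i\xi_i^T\|\le Ck\log(eN/k)$ for all sets of size $k\ge aN$. The vector $(|u_i|)$ is a convex combination of indicators of sets of size at most $\lceil\delta N\rceil$. This proves (D1).

For (D2), take in addition a net of mesh $a$ in $(\Gamma,\phi)$. The nets have $e^{O(N\zeta^2)}$ points in total, and each summand of the quadratic form is uniformly subexponential. Bernstein's inequality gives the claim on the nets. Moving to the nearest net point changes the weights by $O(a)$ on average, so (D1) extends the claim to all points.

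The first two bounds in (D3) follow from Hoeffding's inequality. The last follows from Chebyshev's inequality, since $|q_\perp|^2$ has mean $(p-1)/N$ and variance at most $2p/N^2$.

## Appendix B: The end of the annealing schedule

We prove Theorem 3(ii). By part (i), it suffices to treat $\Gamma\le\Gamma_*$ for a small absolute constant $\Gamma_*$. Since $\Delta$ is $2N$-Lipschitz in $\Gamma$, it is enough to prove a constant gap at the positive multiples of $N^{-2}$.

Change signs so that $\xi^1=(1,\dots,1)$. Take $a=\max(p,\log^2N)/N\le\log^{-10}N$ and $\beta=2\lceil K\log N\rceil$, where $K$ is a large absolute constant. We will show that every spin sees a strong positive field.

**Step 1: the landscape.** Let $r$ minimize $F(re_1)$ on $[3/4,5/4]$, and put $\phi_0=re_1$. On that interval $F(xe_1)=x^2/2-x+O(\Gamma+h)$, so $(r-1)^2\le C(\Gamma+h)$. Let $\omega$ be the well $\pm re_\mu$ nearest to $\phi$, at distance $d$. We claim that

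$$F(\phi)\ge F(\omega)+cd^2-C|\nabla F(\omega)|^2.\tag{B1}$$

At $\omega$, all local fields exceed $1/2$ in modulus. For an increment $x$, the first-order Taylor remainder of $\psi$ there is at most $C\Gamma^2x^2$ if $|x|\le1/4$, and at most $8x^2$ otherwise. The second case occurs at no more than $32Nd^2$ sites. By (D1), the average remainder is at most $d^2/4$ when $d$ is below an absolute constant $d_0$. This gives (B1) for $d\le d_0$.

For $|\phi|\le10$, apply (D2) to $1/\max(|x|,\Gamma_*)$ to obtain

$$F(\phi)=-\tfrac12+\tfrac12\mathbb E(|\xi\cdot\phi|-1)^2+O(\Gamma_*+h)+o(1).$$

Then (12) and (10) give (B1) for $d\ge d_0$.

At the wells,

$$\nabla F(\pm re_\mu)=\pm(r-\psi_+'(r)\Sigma)e_\mu-\psi_-'(r)q,\qquad|\psi_-'(r)|\le Ch.$$

The choice of $r$ gives $r-\psi_+'(r)=\psi_-'(r)q_1$. So the gradient is $O(\zeta)$ at $\phi_0$ and $O(\zeta+hm)$ at the other wells. By (16), those wells lie at least $chm$ higher. For small $h$, and with $\kappa_0=chm$,

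$$F(\phi)\ge F(\phi_0)+cd^2+2\kappa_0|\phi-\phi_0|^2-C\zeta^2.\tag{B2}$$

**Step 2: the overlaps.** Put $W=N\kappa_0|M-\phi_0|^2$. By (2) and Jensen's inequality for traces,

$$\operatorname{tr}e^{-\beta(H-W)}\le e^{C\beta p}\Big(\frac N{2\pi}\Big)^{p/2}\int e^{\beta N\kappa_0|\phi-\phi_0|^2}\operatorname{tr}e^{-\beta H^\phi}\,d\phi .$$

At most $32Nd^2$ local fields are below $1/4$ in modulus, so $\operatorname{tr}e^{-\beta H^\phi}\le2e^{-\beta NF(\phi)+32Nd^2}$. Also $\operatorname{tr}e^{-\beta H}\ge e^{-\beta NF(\phi_0)}$. Inserting (B2) and integrating gives $\mathbb Ee^{\int_0^\beta W}\le e^{C\beta N\zeta^2}$. Except with probability $e^{-\beta}$, therefore,

$$\int_0^\beta|M-\phi_0|^2\le C\beta\zeta^2/\kappa_0\le\beta a^{1/3}.\tag{B3}$$

**Step 3: the individual fields.** Let $M^{(i)}=M-\xi_i\sigma_i/N$ and $Y_i=\int_0^\beta|(\xi_i)_\perp\cdot M^{(i)}_\perp|$. Let $\mathbb P^{(i)}$ be the path measure with spin $i$ deleted. It is independent of $(\xi_i)_\perp$.

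The law of the other spins under $\mathbb P$ has density at most $e^{2\beta+Y_i}$ with respect to $\mathbb P^{(i)}$. Indeed, the partition function of spin $i$ is at least its zero-field value, by symmetry, and at most $e^{2\beta+Y_i}$ times that value.

Fix paths of the other spins with $\int|M_\perp^{(i)}|^2\le2\beta a^{1/3}$, as (B3) implies. Averaging over $(\xi_i)_\perp$, the Cauchy–Schwarz and Jensen inequalities give

$$\mathbb E\exp\big(Y_i^2/8\beta^2a^{1/3}\big)\le2.$$

The disorder average of $\mathbb P(\text{(B3) holds and }Y_i>1/30)$ is thus at most

$$2\exp\big(2\beta-c/(\beta^2a^{1/3})\big)\le e^{-3\beta}.$$

By Markov's inequality, with high probability the sum of these probabilities over all sites and all grid values of $\Gamma$ is at most $e^{-\beta}$.

The oscillation of each $\xi_i\cdot B/\sqrt N$ on $[0,\beta]$ exceeds $1/30$ with probability at most $4e^{-c/(a\beta)}$. Moreover, (B3) gives $\int|M_1-r|=o(1)$. It follows that for large $n$ the product of convex sets

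$$\mathcal K=\{\phi:\ \|\xi_i\cdot\phi-r\|_{[k,k+1]}\le1/10\ \text{ for all }i,k\}$$

has probability at least $1-4e^{-\beta}$. On $\mathcal K$, every arc $I$ satisfies

$$|I|/2-1\le\int_Ib_i\le2|I|+1.\tag{B4}$$

**Step 4: the gap.** Fix $\phi\in\mathcal K$. By (B4), erasing a maximal arc $I$ on which $\sigma_i=-1$ multiplies the path weight by at least $\Gamma^{-2}e^{|I|-2}$. Integrate over the endpoints of $I$. The probability that $\sigma_i=-1$ throughout a given arc of length $s$ is at most

$$C\Gamma^2e^{-s}+Ce^{-\beta}\le C\Gamma^2e^{-s/2},$$

where $Ce^{-\beta}$ accounts for the constant path. By (4),

$$\operatorname{Cov}_\phi(\sigma_i(\tau),\sigma_i(\tau'))\le C\Gamma^2e^{-|\tau-\tau'|/2}.$$

Hence $Q\preceq C\Gamma^2\preceq1/2$.

The same estimate shows that $\sigma_i=+1$ on $[\tau'-1,\tau'+1]$ with probability at least $1/2$. Inserting a negative arc there, and using the upper bound in (B4), shows that each value of $\sigma_i(\tau')$ has probability at least $c\Gamma^2$. Dividing the covariance by this probability gives the first condition in (5), with an absolute constant $A$. For large $K$, Lemma 2 yields $\Delta\ge c$.

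Finally, at $\Gamma=N^{-2}$ we have $\sigma(0)=\xi^1$ with probability $1-o(1)$. The proof of Lemma 2 gives $\mathcal Z=1+o(1)$, so $\Omega(\xi^1)=1-o(1)$. Removing the transverse field is a perturbation of norm $1/N$ against a constant gap. The ground state of the diagonal operator $H_0$ is therefore unique and equal to $|\xi^1\rangle$. ∎
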